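# ON THE SELECTION OF MULTI-TEXTURE MARKOV RANDOM FIELD MODELS WITHOUT SEGMENTATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A single unlabelled image is composed of an unknown number of Gibbs textures. The regions may stay bounded as the image grows, and the law of the pixels along their boundaries is arbitrary. A criterion of BIC type is shown to recover the number of textures and the model of each, and to estimate the parameters at the parametric rate, regardless of phase transition. It succeeds at every contrast, even where segmentation is impossible, provided that each texture occupies a set with nonzero Euler characteristic per unit volume. This topological condition cannot be omitted: without it a texture can fill a fixed fraction of the image and leave the law of the image exactly unchanged. For the usual combined potential, a contrast-free lower bound on the width of the regions can replace it.

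## 1. INTRODUCTION

Since Geman and Graffigne (1986) and Derin and Elliott (1987), a textured scene has commonly been modelled as a partition of the pixel lattice, with a Gibbs random field (GRF) in each part. To segment such a scene one needs the number of textures, and the neighborhood system and coupling coefficients of each Markov random field (MRF).

For a single texture this specification problem is well understood. Ji and Seymour (n.d., 1996) showed that pseudo-likelihood with the penalty of Schwarz's BIC selects the right potential, even under phase transition. Csiszár and Talata (2006) obtained strong consistency with a growing list of neighborhoods, and Comets and Janžura (1998) proved a studentized central limit theorem without mixing. The report of Ji and Seymour ends with the problem that motivated it, that of several textures. They propose selecting a potential region by region and combining the results, and they leave the justification open.

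The difficulty is that the regions are unknown. Practical methods estimate labels and models together [cf. Kervrann and Heitz (1995)]. The consistency theorems known to us are of two kinds. In the first, the regions grow with the image, so that nearly every pixel can be labelled correctly; see Aue and Lee (2011) for piecewise constant images and Zheng (2020) for Gaussian textures. In the second, the hidden field has a parametric Gibbs law and identifiability is assumed [cf. Comets and Gidas (1992)]. But a larger photograph of a pebble beach contains more pebbles, not larger ones. A fixed fraction of the labels is then wrong under any rule, and a fixed fraction of the pixels lies on boundaries, where no texture model need hold. The number of nuisance parameters is proportional to the sample size.

We show that the textures can be selected in this situation with no segmentation, no prior on the labels and no model for the boundaries. The regions need only exceed a fixed width, which depends on neither the contrast nor the temperature. The one further requirement is topological. In the plane, the number of components minus the number of holes of each texture should be of the order of the image area in absolute value. We also construct, for every GRF, a second texture that spreads along a thick forest and is exactly invisible. Thus no hypothesis on width and area alone can suffice at all contrasts. Such a hypothesis does suffice when the textures are joined by the combined potential.

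Several ingredients have predecessors. Conditioning on a grid to obtain independence goes back to Besag (1974), and is the main device of Ji and Seymour. Finite mixtures with $K$ components are identifiable from *known* groups of $2K-1$ observations [Teicher (1963), Vandermeulen and Scott (2019)]. Vidal et al. (2003) multiply residuals to eliminate the labels of a switching system. Hao, Niu and Xiao (2021) estimate a noise variance without locating change points. Rocha Neto, Felzenszwalb and Vazquez (2021) estimate two grey-level histograms without segmenting, assuming independence at a distance. Lemma 4.1 below is a version of the reconstruction theorems of Niyogi, Smale and Weinberger (2008) and Chazal, Cohen-Steiner and Lieutier (2009). Baryshnikov and Ghrist (2009) count unlocated objects by Euler characteristics. What appears to be new is the use of a topological invariant to cancel an arbitrary boundary law exactly, together with the invisible textures that show the need for it.

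Section 2 describes the model, and Section 3 defines the criterion. Consistency and asymptotic normality are proved in Section 4. Invisible textures are constructed in Section 5, and Section 6 discusses what remains open.

## 2. MRF MOSAICS AND THE RELATED MODEL SELECTION PROBLEM

### 2.1. GRFs induced by potentials of finite range.

Let $d\ge2$, and let $S$ be a finite set of grey levels. Let $\Gamma\subset\mathbb Z^d$ contain the origin $o$ and have $\ell^\infty$-diameter at most $R\in\mathbb N$. For a known function $\phi:S^\Gamma\to\mathbb R^k$ put $\phi_j(x)=\phi(x_{j+\Gamma})$. The *local characteristic* of $\theta\in\mathbb R^k$ at pixel $i$ is the law for $x_i$, given the other pixels, that is proportional to

$$\exp\Big\{\sum_{j:\,i\in j+\Gamma}\theta^t\phi_j(x)\Big\}.\tag{2.1}$$

It involves only the *neighbors* of $i$, the pixels within $\ell^\infty$-distance $R$. The set of GRFs with these local characteristics is denoted by $\mathcal G(\theta)$. It may have many elements, including non-stationary ones. We assume:

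**(A1)** Distinct values of $\theta$ give distinct local characteristics.

**Example 2.1.** If $\phi$ has components $U_1(x_o)$ and $U_2(x_o,x_v)$ for finitely many $v$, we obtain the pair-potentials of Ji and Seymour, among them the Ising models.

### 2.2. Mosaics and their seams.

We write $|\cdot|$ for Euclidean norm, volume or cardinality, and $B(y,t)$ for a closed Euclidean ball.

**Definition 2.1.** Let $r>0$ and $0<\mu\le1$. A nonempty compact set $D\subset\mathbb R^d$ is *$(r,\mu)$-regular* if for every $x\in\mathbb R^d$ there is a unit vector $e(x)$ such that

$$B(y+te(x),\mu t)\subset D\qquad\forall\,y\in D\cap B(x,r),\quad 0\le t\le r.\tag{2.2}$$

This is a form of the uniform cone condition for Lipschitz domains, and $r$ plays the role of a minimal width. Corners are allowed, and $D$ need not be connected. Its Euler characteristic $\chi(D)$ is the alternating sum of its Betti numbers. For $d=2$ this is the number of components minus the number of holes.

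We observe $X(n)=(X_i,\ i\in\Lambda_n)$, where $\Lambda_n=\{1,\dots,n\}^d$. There are $K$ textures, with fixed distinct parameters $\theta_1,\dots,\theta_K$. Texture $a$ occupies a *territory* $D_a$, which depends on $n$. The list $(D_1,\dots,D_K)$ is the *mosaic*.

**(A2)** The territories are $(r,\mu)$-regular, their interiors are disjoint, and
$$[0,n+1]^d\subset\bigcup_aD_a\subset[-\sqrt n,\,n+\sqrt n]^d.$$

**(A3)** If all neighbors of $i$ lie in $\Lambda_n$ and $i+[-R-1,R+1]^d\subset D_a$, then the conditional law of $X_i$ given the rest of $X(n)$ is the local characteristic of $\theta_a$.

The pixels not covered by (A3) form the *seam*. Nothing is assumed about them. Since $R$ is only an upper bound on the range, seams of any fixed width are allowed. If the mosaic is random, the assumptions and results are read conditionally on it.

**Example 2.2.** Give each pixel $j$ a label $z_j$ with $j\in D_{z_j}$. The image has the *combined potential* if every pixel with all its neighbors in $\Lambda_n$ has the conditional law (2.1), with $\theta_{z_j}$ in place of $\theta$ in the $j$th term. This implies (A3). A collage $X_i=X_i^{(z_i)}$ of independent GRFs $X^{(a)}$ also satisfies (A3), although it need not be Markov along the seam.

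**Example 2.3.** Tessellate the scene by convex tiles of diameter at most $g$, each containing a ball of radius $4r$. Assign the textures so that tiles with the same texture are more than $2r$ apart. Pointing $e(x)$ at the center of the inscribed ball shows that each $D_a$ is $(r,2r/g)$-regular. Here $\chi(D_a)$ is the number of tiles with texture $a$.

For unions of boxes we use the following test. Call $D$ *monotone at scale $q$* if for every open axis-parallel cube $U$ of side $q$ there is a closed orthant $O$ with $(y+O)\cap U\subset D$ for all $y\in D\cap U$. A compact set of this kind is $(q/7,d^{-1/2})$-regular: center $U$ at $x$ and take $e(x)$ along the diagonal of $O$.

**Example 2.4.** For an integer $q$ and $v\in\mathbb Z^d$ let

$$Q_v=2qv+[-\tfrac12,q-\tfrac12]^d.\tag{2.3}$$

Make each $Q_v\subset[q,n+1-q]^d$ an island of texture 2, independently with probability $1/2$. Fill the rest of $[0,n+1]^d$ with texture 1, and use the combined potential with a fixed boundary condition. Both territories are monotone at scale $q$. If there are $I$ islands, then $\chi(D_2)=I$ and $\chi(D_1)=1+(-1)^{d-1}I$.

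Adding one island changes the probability of any image by a factor of at most $e^\epsilon$, where $\epsilon=2q^d|\theta_1-\theta_2|\max|\phi|$. Hence any rule, even one that knows the parameters, mislabels each potential island with probability at least $1/(1+e^\epsilon)$. This tends to $1/2$ as $\theta_2\to\theta_1$. Theorem 4.1 nevertheless applies, with one fixed $q$, to all $\theta_1\ne\theta_2$.

### 2.3. Formulation of the selection problem.

We are given $R$, $\mu$, a bound $\bar K\ge K$, and a closed ball $\Theta\subset\mathbb R^k$ about $0$ that contains the $\theta_a$. The single-texture models are linear subspaces $V_m$, $m\in\mathcal M$, of dimension $k_m$. They may be obtained, for instance, by deleting or equating coupling coefficients. The list is finite, contains $\mathbb R^k$ and is closed under intersection. Thus every $\theta$ has a smallest model $m(\theta)$.

A *multi-texture model* is an unordered list $\mathbf m=(m_1,\dots,m_{K'})$ with $1\le K'\le\bar K$. Its size is $k(\mathbf m)=\sum_b(1+k_{m_b})$. The aim is to recover
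$$\mathbf m^*=(m(\theta_1),\dots,m(\theta_K))\quad\text{and}\quad\boldsymbol\theta=(\theta_1,\dots,\theta_K)$$
from $X(n)$ alone. The *contrast* is $\delta=\min\{1,\ \min_{a\ne b}|\theta_a-\theta_b|\}$.

Positive constants $c,C$ may change from line to line. They never depend on $n$, on the mosaic, or on the particular law satisfying (A3). A constant is *structural* if it depends only on $d,R,\phi,\Theta,\bar K$ and $\mu$.

## 3. A BIC FOR MULTI-TEXTURED IMAGES

Put

$$\ell=(4R+1)\big\lceil(2\bar K-1)^{1/d}\big\rceil,\qquad w=\frac{6\sqrt d}{\mu},\qquad s=\frac{24w}{\mu^3},\qquad r_0=4s\ell,\tag{3.1}$$

and let $L=\lceil2s+(\bar K+1)w\rceil$ and $M=\bar K(2L+1)^d$. From now on we assume (A1)–(A3) and $r\ge r_0$.

*Block* $j\in\mathbb Z^d$ is the set $\ell j+\{1,\dots,\ell\}^d$, and its *box* is $\ell j+[0,\ell+1]^d$. The distance between blocks $i$ and $j$ is $|i-j|$. A block is *pure of type $a$* if its box lies in $D_a$. A block contained in $\Lambda_n$ that is not pure is *mixed*. The box of a mixed block meets at least two territories.

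**Lemma 3.1.** *(i) If the box of block $j$ meets $D_a$, then some block within distance $w$ of $j$ is pure of type $a$.*

*(ii) For each $y\in D_a$ there is an $i$ with $|\ell i-y|\le3w\ell/\mu$ such that all blocks within $2w$ of $i$ are pure of type $a$.*

*Proof.* Let $y\in D_a$ and $g\in\{0,2w\}$. Put $t=\ell(g+3\sqrt d)/\mu\le r$, and choose $i$ with $|\ell i-y-te(y)|\le\ell\sqrt d$. The boxes of all blocks within $g$ of $i$ lie in $B(y+te(y),\mu t)\subset D_a$. Moreover $|\ell i-y|\le\ell(g+4\sqrt d)/\mu$. The case $g=2w$ gives (ii). The case $g=0$ gives (i), since $|\ell j-y|\le2\ell\sqrt d$ for $y$ in the box of $j$. □

In each block fix, in the same relative positions, $2\bar K-1$ disjoint lattice cubes of side $4R+1$, called *cells*. Denote the patterns in the cells of block $j$ by
$$X_{j,1},\dots,X_{j,\bar K}\quad\text{and}\quad X'_{j,2},\dots,X'_{j,\bar K}.$$
The central cube of side $2R+1$ in a cell is its *core*, and the rest is its *frame*. For a core pattern $\xi$ and a frame pattern $\eta$, let $\Phi(\xi,\eta)$ be the sum of those $\phi_j$ for which $j+\Gamma$ meets the core. These terms depend only on the cell. Let $p_\theta(\xi|\eta)$ be the law on $\xi$ proportional to $\exp\{\theta^t\Phi(\xi,\eta)\}$. We write $\|\cdot\|$ for the $\ell^1$ norm of a measure.

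**Lemma 3.2.** *There are structural constants such that, for all $\eta$ and all $\theta\ne\vartheta$ in $\Theta$,*

$$c|\theta-\vartheta|\le\|p_\theta(\cdot|\eta)-p_\vartheta(\cdot|\eta)\|\le C|\theta-\vartheta|.\tag{3.2}$$

*For every $\eta$, the function*
$$u_{\theta,\vartheta}(\xi,\eta)=\frac{p_\theta(\xi|\eta)/p_\vartheta(\xi|\eta)-1}{\sum_{\xi'}[p_\theta(\xi'|\eta)-p_\vartheta(\xi'|\eta)]^2/p_\vartheta(\xi'|\eta)}$$
*has mean $1$ under $p_\theta(\cdot|\eta)$ and mean $0$ under $p_\vartheta(\cdot|\eta)$. It satisfies $|u_{\theta,\vartheta}|\le C/|\theta-\vartheta|$.*

*Proof.* The core contains all neighbors of its center. By (A1), therefore, $v^t\Phi(\cdot,\eta)$ is nonconstant for $v\neq0$, and by compactness its oscillation is at least $c|v|$. So $\log(p_\theta/p_\vartheta)$ has oscillation at least $c|\theta-\vartheta|$. The probabilities are smooth in the parameter and bounded below on $\Theta$, which gives (3.2) and then the bound on $u$. The two means follow by summation. □

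Let $\mathcal F$ be the $\sigma$-field generated by the pixels of $\Lambda_n$ outside the cores of the pure blocks contained in $\Lambda_n$. If the image has the combined potential, we leave out the cores of the mixed blocks as well.

**Lemma 3.3.** *Given $\mathcal F$, the cells of the blocks contained in $\Lambda_n$ are independent. In a pure block of type $a$, each core has law $p_{\theta_a}(\cdot|\eta)$, where $\eta$ is its frame.*

*Proof.* Divide the probability of a configuration by the product of $\exp\{\theta_a^t\Phi\}$ over the cells of the pure blocks, with $a$ the type of the block. By (A3) the quotient does not change when one pixel in one of their cores is changed. Hence it does not depend on these cores. The cells of mixed blocks are $\mathcal F$-measurable, and so trivially independent. Under the combined potential they are instead included in the product, with $\sum_j\theta_{z_j}^t\phi_j$ in place of $\theta_a^t\Phi$. □

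We now define the criterion. Let the *window* $W$ be the union of the blocks $i$ with $\|i\|_\infty\le L$. Put $J_n=\{j:\ell j+W\subset\Lambda_n\}$ and $N=|J_n|\sim(n/\ell)^d$. Let $\widehat\nu$ be the empirical distribution on $S^W$ of the patterns $X_{\ell j+W}$, $j\in J_n$.

A law $\nu$ on $S^W$ *has texture $\vartheta$ in block $i$* if each core in that block has conditional law $p_\vartheta(\cdot|\eta)$ given the rest of $W$. This is a linear condition on $\nu$. For $\boldsymbol\vartheta=(\vartheta_1,\dots,\vartheta_{K'})$, let $\mathcal C(\boldsymbol\vartheta)$ be the convex hull of the laws that have either

(a) texture $\vartheta_a$ in block $o$, for some $a$; or

(b) textures $\vartheta_a$ and $\vartheta_b$ in two blocks within distance $w$ of $o$, for some $a\ne b$.

The index of a model $\mathbf m$ is

$$Q_{\mathbf m}(n)=-n^d\min_{\vartheta_b\in\Theta\cap V_{m_b}}\operatorname{dist}\big(\widehat\nu,\mathcal C(\boldsymbol\vartheta)\big)^2-\frac{k(\mathbf m)}2\lambda_n,\tag{3.3}$$

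with distance measured in $\|\cdot\|$. Here $\lambda_n\to\infty$ and $\lambda_n=o(n^d)$; Schwarz's penalty is $\lambda_n=\log n^d$. The minimum is attained because $\mathcal C$ has a closed graph. We select a model $\widehat{\mathbf m}$ of largest index, and let $\widehat{\boldsymbol\theta}$ be a minimizer in (3.3) for that model. No pixel is labelled in the process.

**Theorem 3.1.** *Let $\bar\nu=E(\widehat\nu|\mathcal F)$. Then $\bar\nu\in\mathcal C(\boldsymbol\theta)$, and for all large $n$ and all $t>0$,*
$$P\big(n^d\|\widehat\nu-\bar\nu\|^2\ge t\big)\le Ce^{-ct}.$$

*Proof.* By Lemma 3.3, the conditional law of the window at $j$ satisfies (a) if block $j$ is pure. If block $j$ is mixed, it satisfies (b) by Lemma 3.1(i). Averaging over $j$ gives the first claim.

Given $\mathcal F$, each coordinate of $\widehat\nu$ is a function of at most $CN$ independent blocks. Changing one block moves it by at most $(2L+1)^d/N$. McDiarmid's (1989) inequality bounds the probability of a deviation $\epsilon$ from the mean by $2\exp(-2\epsilon^2/\sum c_i^2)$, where the $c_i$ are these bounds on the changes. Apply it to each of the finitely many coordinates. □

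## 4. EULER CHARACTERISTICS AND THE CONSISTENCY OF THE BIC

Fix $\rho>0$, and consider three conditions on a territory $D_a$. The structural constant $r_1$ will be determined in Lemma 4.4.

**(V1)** $|\chi(D_a)|\ge\rho n^d$.

**(V2)** $|D_a|\ge\rho n^d$, the image has the combined potential, and $r\ge r_1$.

**(V3)** $|D_a|\ge\rho n^d$ and $r\ge r_1\delta^{-M}$.

Neither (V1) nor (V2) involves the contrast. Condition (V3) covers, in particular, regions whose width tends to infinity. The main result is:

**Theorem 4.1.** *Suppose that each territory satisfies at least one of (V1)–(V3). For all large $n$ and $0<t\le\lambda_n$, with probability at least $1-Ce^{-ct}$ we have $\widehat{\mathbf m}=\mathbf m^*$ and, after reordering,*
$$\max_a|\widehat\theta_a-\theta_a|^2\le Ct/n^d.$$
*Thus the number of textures and their models are selected consistently, and the parameters are estimated at the rate $|\Lambda_n|^{-1/2}$. This holds uniformly over the mosaics, the seam laws and the phases.*

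In view of Theorem 3.1, the task is to show that $\bar\nu$ is far from $\mathcal C(\boldsymbol\vartheta)$ whenever $\boldsymbol\vartheta$ misses a true texture. Fix that texture and renumber so that it is texture 1, with
$$|\theta_2-\theta_1|\le\dots\le|\theta_K-\theta_1|.$$
Call block $j$ *inner* if all blocks within distance $w$ of it are pure of type 1. Let $G$ be a function of the primed cells of $W$. Write $G_j$ for its value on the window at $j\in J_n$, and put $\bar G_j=E(G_j|\mathcal F)$. We call $G$ a *detector* if, almost surely and for all large $n$,

$$\bar G_j=0\ \text{ unless $j$ is inner},\qquad\Big|\sum_{j\in J_n}\bar G_j\Big|\ge cn^d.\tag{4.1}$$

The second requirement is the difficult one. On a mixed block, $u_{\theta_1,\theta_b}$ can be of order $1/\delta$ and of either sign. At small contrast the seam can therefore outweigh the interior of the regions. We first construct a $G$ for which the sum does not depend on the seam.

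**Lemma 4.1.** *Let $D$ be $(r,\mu)$-regular. Let $Z\subset D$ be a finite set such that every point of $D$ is within $h$ of $Z$. If $8h/\mu^2\le\sigma\le r/4$, then*
$$\chi(D)=\sum_F(-1)^{|F|-1},$$
*where $F$ runs over the nonempty subsets of $Z$ with $\bigcap_{y\in F}B(y,\sigma)\ne\emptyset$.*

*Proof.* By inclusion–exclusion for compact convex sets, the sum is the Euler characteristic of $Z^\sigma=\bigcup_{y\in Z}B(y,\sigma)$. This set contains $D$, and we show that it deformation retracts onto $D$.

Take a smooth partition of unity $(\varphi_m)$ subordinate to balls $B(x_m,r/2)$, and put $v(x)=\sum_m\varphi_m(x)e(x_m)$. Suppose that $x\notin D$ and $y\in D$, and that $q=|y-x|$ satisfies

$$q\le r/2,\qquad(1-\mu^2/8)\,q\le\operatorname{dist}(x,D).\tag{4.2}$$

Let $e=e(x_m)$, where $\varphi_m(x)>0$. Then $y\in B(x_m,r)$, so (2.2) with $t=\mu q/2$ gives
$$(1-\mu^2/8)q\le|y+te-x|-\mu t\le q+t\Big\langle e,\frac{y-x}q\Big\rangle+\frac{t^2}{2q}-\mu t.$$
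Hence $\langle e,(y-x)/q\rangle\ge\mu/2$. By averaging, the same holds with $v(x)$ in place of $e$. In other words, the flow of $v$ approaches $y$ at speed at least $\mu/2$ at the point $x$.

If $0<\operatorname{dist}(x,D)\le2\sigma$, then (4.2) holds for a nearest point $y$ of $D$. If $\sigma\le\operatorname{dist}(x,Z)\le2\sigma$, it holds for a nearest point of $Z$, because $\operatorname{dist}(x,D)\ge q-h$ and $h\le\mu^2q/8$. In these ranges the respective distances thus decrease along the flow at rate at least $\mu/2$. It follows that the flow never leaves $Z^\sigma$, and that it reaches $D$ at a time $\tau(x)\le2\operatorname{dist}(x,D)/\mu$.

The function $\tau$ is lower semicontinuous because $D$ is closed. It is upper semicontinuous by the last bound, applied at time $\tau(x)$ to nearby trajectories. Running the flow for time $\alpha\tau(x)$, $0\le\alpha\le1$, gives the deformation retraction. □

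Let $\mathcal N$ be the family of nonempty sets $F\subset\mathbb Z^d$ with $\bigcap_{i\in F}B(i,s)\ne\emptyset$. Let $F^+$ be the set of lattice points within $2w$ of $F$, and let $\min F$ be the lexicographically first point of $F$. Define

$$Y_i=\prod_{b=2}^Ku_{\theta_1,\theta_b}(X'_{i,b}),\qquad G_j=\sum_{F\in\mathcal N:\ \min F=j}(-1)^{|F|-1}\prod_{i\in F^+}Y_i.\tag{4.3}$$

This involves only blocks within $2s+2w\le L$ of $j$.

**Lemma 4.2.** *For (4.3), $\bar G_j=0$ unless $j$ is inner, and*

$$\Big|\sum_{j\in J_n}\bar G_j-\chi(D_1)\Big|\le Cn^{d-1/2}.\tag{4.4}$$

*In particular, (4.3) is a detector under (V1).*

*Proof.* For a block contained in $\Lambda_n$ let $y_i=E(Y_i|\mathcal F)$. By Lemmas 3.2 and 3.3, $y_i=1$ on pure blocks of type 1, and $y_i=0$ on the other pure blocks. On mixed blocks we know only that $|y_i|\le C$. For a block not contained in $\Lambda_n$, put $y_i=1$ if it is pure of type 1 and $y_i=0$ otherwise.

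By conditional independence, $\bar G_j$ is obtained from (4.3) by writing $y$ for $Y$. If $j\in J_n$ is not inner, Lemma 3.1(i) gives a pure block of another type within $2w$ of $j$. That block belongs to every $F^+$ in the sum, so $\bar G_j=0$.

Consider now
$$\Xi(y)=\sum_{F\in\mathcal N}(-1)^{|F|-1}\prod_{i\in F^+}y_i,$$
which has finitely many nonzero terms. Regard it as a function of the $y_i$ on the mixed blocks, with the others held fixed. It is affine in each of these variables.

Give the variables arbitrary values in $\{0,1\}$, and let $H$ be the set of $j$ such that $y_i=1$ for all $i$ within $2w$ of $j$. Then
$$\Xi(y)=\sum_{F\in\mathcal N,\ F\subset H}(-1)^{|F|-1}.$$
A mixed block cannot belong to $H$, since it is within $w$ of a pure block of a type other than 1. So every block of $H$ is pure of type 1, and $\ell H\subset D_1$. By Lemma 3.1(ii), every point of $D_1$ is within $h=3w\ell/\mu$ of $\ell H$. Lemma 4.1 with $\sigma=s\ell=8h/\mu^2$ gives $\Xi(y)=\chi(D_1)$.

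A function that is affine in each variable and constant on the vertices of the unit cube is constant everywhere. Therefore $\Xi(y)=\chi(D_1)$ also at the actual values of the $y_i$, whatever their signs and sizes.

Finally, $\Xi(y)-\sum_{J_n}\bar G_j$ consists of the terms with $\min F\notin J_n$. Such a term vanishes unless $y_{\min F}\ne0$. By (A2) there are at most $Cn^{d-1/2}$ of them, and each is bounded. □

For (V2) and (V3) we compare the volume of a territory with that of its boundary layer.

**Lemma 4.3.** *If $D$ is $(r,\mu)$-regular, then $D^{(t)}=\{x\in D:B(x,t)\not\subset D\}$ satisfies $|D^{(t)}|\le C(t/r)|D|$, with $C$ structural.*

*Proof.* Let $x_1,\dots,x_p$ be a maximal $r/2$-separated subset of $D$. The balls $B(x_m,r/2)$ cover $D$. The balls $B(x_m+re(x_m)/8,\ \mu r/8)$ lie in $D$ and have disjoint interiors, so $p\le C|D|/r^d$. By (2.2), a line parallel to $e(x_m)$ meets $D^{(t)}\cap B(x_m,r/2)$ in a set of diameter at most $t/\mu$. Hence $|D^{(t)}\cap B(x_m,r/2)|\le Cr^{d-1}t$. Sum over $m$. □

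**Lemma 4.4.** *There is a structural constant $r_1$ such that, under (V2) or (V3), the following is a detector:*

$$G_j=\prod_{b=2}^K\ \prod_{|i-j|\le bw}u_{\theta_1,\theta_b}(X'_{i,b}).\tag{4.5}$$

*Proof.* By Lemma 3.3, $\bar G_j$ is the product of the conditional means of at most $M$ factors. Suppose that, for some $b\ge2$, the box of a block within $(b-1)w$ of $j$ meets $D_b$. Then one of these means is zero by Lemma 3.1(i).

So if $\bar G_j\ne0$, then for every $b\ge1$ the boxes of the blocks within $bw$ of $j$ meet only $D_1,\dots,D_b$. The case $b=1$ says that $j$ is inner.

Under (V2), it follows also that a cell carrying a factor $u_{\theta_1,\theta_b}$ contains only labels $a\le b$. These satisfy $|\theta_a-\theta_1|\le|\theta_b-\theta_1|$. The conditional law of its core is therefore within $C|\theta_b-\theta_1|$ of $p_{\theta_1}(\cdot|\eta)$. By Lemma 3.2 the factor has mean at most $1+C$ in absolute value, with $C$ structural. Hence $|\bar G_j|\le A$, where $A=C$ is structural. Under (V3), the bound on $u$ gives $|\bar G_j|\le A$ with $A=C\delta^{-M}$ and $C$ structural.

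If all blocks within $Kw$ of $j$ are pure of type 1, then $\bar G_j=1$. Put $t=\ell(\bar Kw+2\sqrt d)$. Every $j\in J_n$ whose cube $\ell j+[0,\ell)^d$ meets $D_1\setminus D_1^{(t)}$ is of this kind. For any other $j$ with $\bar G_j\ne0$, the cube lies in $D_1^{(t)}$. Thus
$$\ell^d\sum_{j\in J_n}\bar G_j\ge|D_1|-(1+A)|D_1^{(t)}|-Cn^{d-1/2}.$$
By Lemma 4.3, a sufficiently large structural $r_1$ makes the middle term at most $|D_1|/2$. This proves (4.1). □

**Lemma 4.5.** *Suppose that texture 1 has a detector. Let $\boldsymbol\vartheta\in\Theta^{K'}$, $K'\le\bar K$, be numbered so that $\vartheta_1$ is nearest to $\theta_1$. Put $\gamma=\min\{1,\ \min_{b\ge2}|\vartheta_b-\theta_1|\}$. Then, for large $n$ and uniformly in $\boldsymbol\vartheta$,*

$$\operatorname{dist}\big(\bar\nu,\mathcal C(\boldsymbol\vartheta)\big)\ge c\,\gamma^M|\vartheta_1-\theta_1|.\tag{4.6}$$

*Proof.* We may assume $\vartheta_1\ne\theta_1$. On the unprimed cells define
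$$T_j=u_{\theta_1,\vartheta_1}(X_{j,1})\prod_{b=2}^{K'}\ \prod_{|i-j|\le w}u_{\theta_1,\vartheta_b}(X_{i,b}),$$
and regard $f=T_oG_o$ as a function on $S^W$.

A law $\nu$ of type (a) or (b) has either texture $\vartheta_1$ in block $o$, or texture $\vartheta_b$ with $b\ge2$ in a block within $w$ of $o$. In both cases one factor of $f$ has conditional mean zero given the pixels outside its core, and no other factor involves that core. So $\nu(f)=0$ on all of $\mathcal C(\boldsymbol\vartheta)$.

Under the true law, $T_j$ and $G_j$ are independent given $\mathcal F$, and $E(T_j|\mathcal F)=1$ whenever $j$ is inner. By (4.1),
$$|\bar\nu(f)|=\frac1N\Big|\sum_j\bar G_j\Big|\ge c.$$
Lemma 3.2 gives $\max|f|\le C\gamma^{-M}/|\vartheta_1-\theta_1|$. Since $|\bar\nu(f)-\nu(f)|\le\|\bar\nu-\nu\|\max|f|$, (4.6) follows. □

*Proof of Theorem 4.1.* Every texture has a detector, by Lemmas 4.2 and 4.4. We work on the event $n^d\|\widehat\nu-\bar\nu\|^2<t/2$, which has the required probability by Theorem 3.1.

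Since $\bar\nu\in\mathcal C(\boldsymbol\theta)$ and $t\le\lambda_n$,
$$Q_{\widehat{\mathbf m}}(n)\ge Q_{\mathbf m^*}(n)>-\tfrac12\big(k(\mathbf m^*)+1\big)\lambda_n.$$
Both terms of (3.3) are nonpositive. Hence

$$k(\widehat{\mathbf m})\le k(\mathbf m^*),\qquad\operatorname{dist}\big(\bar\nu,\mathcal C(\widehat{\boldsymbol\theta})\big)\le C(\lambda_n/n^d)^{1/2}.\tag{4.7}$$

Let $\epsilon_a$ be the distance from $\theta_a$ to the nearest component of $\widehat{\boldsymbol\theta}$. In Lemma 4.5 applied to texture $a$ we have $\gamma\ge\min(1,\epsilon_a)$. So (4.7) forces $\epsilon_a\to0$ uniformly on our event.

For large $n$, then, $\epsilon_a$ is less than $\delta/3$. It is also less than the distance from $\theta_a$ to any $V_m$ that does not contain $\theta_a$. Thus different textures have different nearest components, and the model of the component nearest to $\theta_a$ contains $V_{m(\theta_a)}$. An additional component or a strictly larger subspace would contradict (4.7). Therefore $\widehat{\mathbf m}=\mathbf m^*$.

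Each component of $\widehat{\boldsymbol\theta}$ is now within $\delta/3$ of its own texture, so $\gamma\ge2\delta/3$ for every $a$. Since $\boldsymbol\theta$ competes in the minimum (3.3),
$$\operatorname{dist}\big(\bar\nu,\mathcal C(\widehat{\boldsymbol\theta})\big)\le2\|\widehat\nu-\bar\nu\|.$$
A second application of (4.6) gives $\epsilon_a\le C\|\widehat\nu-\bar\nu\|$. □

**Remark.** If $\lambda_n/\log n\to\infty$, the error probabilities are summable and the selection is strongly consistent.

The width $r_0$ is of order $\bar K^{1/d}$, and this order is necessary. To see this, let the textures consist of independent binary pixels, and take $2K'$ distinct success probabilities, where $K'=\bar K-1$. The coefficients of their divided difference alternate in sign and annihilate polynomials of degree at most $2K'-2$. The positive and negative parts, once normalized, are two mixing laws with disjoint supports and equal moments up to that degree. Place an island at every position in Example 2.4, on a common background, and draw the island textures independently from one of the two laws. Then (V1) holds with probability tending to one. Yet the two images have the same distribution if $q^d\le2K'-2$.

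The detectors also yield confidence regions. Let $G_j(\boldsymbol\vartheta)$ be (4.3) or (4.5) with $\boldsymbol\vartheta$ in place of $\boldsymbol\theta$. Let $I_\vartheta(\eta)$ be the Fisher information of $p_\vartheta(\cdot|\eta)$, which is invertible by the proof of Lemma 3.2. Put $g_\vartheta=I_\vartheta^{-1}\nabla\log p_\vartheta$ and
$$\psi_j(\boldsymbol\vartheta)=G_j(\boldsymbol\vartheta)\ g_{\vartheta_1}(X_{j,1})\prod_{b=2}^K\ \prod_{|i-j|\le w}u_{\vartheta_1,\vartheta_b}(X_{i,b}).$$
With all sums over $J_n$, define
$$\widehat\kappa=\sum_jG_j(\widehat{\boldsymbol\theta}),\qquad\widetilde\theta_1=\widehat\theta_1+\frac1{\widehat\kappa}\sum_j\psi_j(\widehat{\boldsymbol\theta}),\qquad\widehat\Sigma=\sum_{\|i-j\|_\infty\le2L}\psi_i(\widehat{\boldsymbol\theta})\psi_j(\widehat{\boldsymbol\theta})^t.$$
Thus $\widetilde\theta_1$ is one scoring step for a block pseudo-likelihood with signed weights.

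**Theorem 4.2.** *Assume the conditions of Theorem 4.1. Use (4.3) if $D_1$ satisfies (V1), and (4.5) otherwise. Then*
$$\widehat\kappa\,\widehat\Sigma^{-1/2}(\widetilde\theta_1-\theta_1)$$
*converges in distribution to the standard normal law on $\mathbb R^k$. With (4.3), moreover, $\widehat\kappa=\chi(D_1)+O_P(n^{d-1/2})$.*

In Example 2.4 we can therefore count the islands, with vanishing relative error, although we cannot locate them.

*Proof.* Let $\Delta=\max_a|\vartheta_a-\theta_a|$ be small, and write $\psi_j=G_jT_j$, where $T_j$ now denotes the remaining factors of $\psi_j$. Under $p_{\theta_1}(\cdot|\eta)$ the mean of $g_{\vartheta_1}$ is $\theta_1-\vartheta_1+O(\Delta^2)$. Hence $E(T_j|\mathcal F)=\theta_1-\vartheta_1+O(\Delta^2)$ for inner $j$. For every $j$ we have $E(T_j|\mathcal F)=O(\Delta)$, since either $j$ is pure of type 1 or a pure block of another type lies within $w$. Also $E(G_j(\boldsymbol\vartheta)|\mathcal F)=\bar G_j+O(\Delta)$. By (4.1),

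$$E(\psi_j(\boldsymbol\vartheta)|\mathcal F)=\bar G_j(\theta_1-\vartheta_1)+O(\Delta^2).\tag{4.8}$$

The functions $\psi_j$ and $G_j$ have uniformly bounded first and second derivatives near $\boldsymbol\theta$. By Theorem 3.1, the sum over $J_n$ of any fixed function of the window differs from its conditional mean by $O_P(N^{1/2})$. Apply this to $G_j$ and to the gradient of $\psi_j$ at $\boldsymbol\theta$, whose conditional mean is given by (4.8). Put $\kappa=\sum_j\bar G_j$. Since $\widehat{\boldsymbol\theta}-\boldsymbol\theta=O_P(N^{-1/2})$, Taylor expansion gives

$$\widehat\kappa=\kappa+O_P(N^{1/2}),\qquad\widehat\kappa(\widetilde\theta_1-\theta_1)=\sum_j\psi_j(\boldsymbol\theta)+O_P(1).\tag{4.9}$$

The last assertion of the theorem follows from (4.4).

Given $\mathcal F$, the $\psi_j(\boldsymbol\theta)$ are bounded, centered and $2L$-dependent. Let $\Sigma$ be the conditional covariance of their sum. Chebyshev's inequality and the same expansion give $\widehat\Sigma=\Sigma+O_P(N^{1/2})$.

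To bound $\Sigma$ from below, let $U$ be the sum of $\nabla\log p_{\theta_1}(X_{i,1})$ over the pure blocks $i\in J_n$ of type 1. Its conditional covariance has norm at most $CN$. Among the cells $X_{i,1}$, only $X_{j,1}$ occurs in $\psi_j$. Therefore $E(\psi_j(\boldsymbol\theta)U^t|\mathcal F)$ is $\bar G_j$ times the identity matrix. By the Cauchy–Schwarz inequality, every unit vector $v$ satisfies
$$v^t\Sigma v\ge\kappa^2/(CN)\ge cN.$$

Consider a sum of $N$ centered variables bounded by $CN^{-1/2}$, with variance one and a dependency graph of bounded degree. Its Kolmogorov distance from the standard normal law is $O(N^{-1/4})$ [Baldi and Rinott (1989)]. Apply this to $v^t\Sigma^{-1/2}\sum_j\psi_j(\boldsymbol\theta)$ conditionally on $\mathcal F$. The Cramér–Wold device and (4.9) complete the proof. □

## 5. INVISIBLE TEXTURES

One might expect (V1) to be an artifact of the proof, and a wide territory of large volume always to be detectable. This is false.

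Let $\mu=d^{-1/2}$ and fix $r\ge r_0$. Let $\theta_1\ne\theta_2$ lie in $\Theta$, and let $P\in\mathcal G(\theta_1)$ be arbitrary. Consider a random mosaic $(D_1,D_2)$ defined jointly with a field $X$. Call it *hidden* if $X$ has law exactly $P$, and if (A2) and (A3) hold conditionally on the mosaic, with parameters $\theta_1$ and $\theta_2$.

**Theorem 5.1.** *There are structural constants $c,C$ with the following properties.*

*(i) If $|\theta_1-\theta_2|\,r^d\le c$, then for all large $n$ there is a hidden mosaic such that, with probability tending to one, $|D_1|$ and $|D_2|$ are both at least $2^{-d-1}n^d$.*

*(ii) Every hidden mosaic satisfies $E|D_2|\le Cn^d\exp\{-c|\theta_1-\theta_2|\,r^d\}+o(n^d)$.*

By (i), a procedure that correctly reports one texture under $P$ also reports one texture for these two-texture images. This happens for any fixed width $r$. By (ii), $r^{-d}$ is the exact order of the contrast below which a fixed fraction of the image can be hidden.

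*Proof.* (i) We draw $X$ from $P$ and then grow $D_2$ by rejection sampling, without altering $X$.

*The construction.* Let $q=\lceil7r\rceil$, and use the cubes $Q_v$ of (2.3) for $v$ in $\mathbb V=\{-1,\dots,\lceil n/2q\rceil+1\}^d$. The boundary vertices of $\mathbb V$ are *seeds*. Their cubes do not meet $\Lambda_n$. Attach independent uniform variables $U_v$ to the vertices, independently of $X$. Put $\beta=|\theta_2-\theta_1|\max|\phi|$, and for a set $A$ of pixels define
$$\alpha(A)=\exp\sum_{j\in A}\big[(\theta_2-\theta_1)^t\phi_j(X)-2\beta\big].$$
Then $e^{-3\beta|A|}\le\alpha(A)\le e^{-\beta|A|}$.

At the start the seeds are *accepted*, and all other vertices are untried. While some accepted vertex $v$ has an untried nearest neighbor $v'$, take the first such pair in a fixed order and try $v'$ as follows. Sliding $Q_v$ to $Q_{v'}$ in unit steps sweeps out slabs $A_1,\dots,A_{2q}$ of $q^{d-1}$ pixels each. Let $t\in\{0,\dots,2q\}$ be the largest integer with $U_{v'}\le\alpha(A_1)\cdots\alpha(A_t)$. Create the *finger* $Q_v+[0,t](v'-v)$. If $t=2q$, accept $v'$. Otherwise call the slab $A_{t+1}$ *rejected*, and never try $v'$ again.

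Let $D_2$ be the union of the seed cubes and the fingers. Let $\Omega$ be the cube obtained by adding a margin $q$ to the convex hull of all the $Q_v$. Let $D_1$ be the closure of $\Omega\setminus D_2$.

*Verification of (A2).* Each box composing $D_2$ corresponds to a lattice edge or to a seed. Boxes with no vertex in common are at $\ell^\infty$-distance at least $q$. So the boxes meeting a given open cube $U$ of side $q$ share vertices pairwise. Since the lattice has no triangles, they all share one vertex $v$. A vertex shared by two boxes is accepted, and every box at an accepted vertex contains its cube. Thus all boxes meeting $U$ contain a common $Q_v$; this is also true if there is only one.

In each coordinate, $U$ cannot extend beyond $Q_v$ on both sides. Orient each coordinate toward $Q_v$ from the side on which $U$ protrudes, if there is one. With the resulting orthant, $D_2$ is monotone in $U$, and the closure of its complement is monotone for the opposite orthant. No $U$ meets both $D_2$ and the boundary of $\Omega$. Both territories are therefore monotone at scale $q$, and (A2) holds for large $n$.

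*Verification of (A3).* Given $X$, the probability of a particular history of the construction is a constant multiple of

$$\exp\Big\{\sum_j(\theta_2-\theta_1)^t\phi_j(X)\Big\}\prod_{A\ \mathrm{rejected}}\big(1-\alpha(A)\big).\tag{5.1}$$

Here $j$ runs over the pixels of $D_2$ outside the seed cubes. By Bayes' formula, the law of $X$ given the history is $P$ reweighted by (5.1).

Each pixel of a rejected slab lies in the interior of $D_1$ and is adjacent to a pixel in the interior of $D_2$. Hence the product in (5.1) involves no pixel to which (A3) applies. At such a pixel of $D_2$, the exponential factor changes the local characteristic of $\theta_1$ into that of $\theta_2$. At such a pixel of $D_1$ it has no effect. So (A3) holds given the history. Being linear in the law, it also holds given the mosaic.

*The volumes.* For site percolation in dimension $d\ge2$, the probability that the origin lies in an infinite open cluster tends to 1 as $p\to1$ [cf. Grimmett (1999)]. Fix $p<1$ for which it exceeds $1/2$. Choose $c$ so small that $e^{-6\beta q^d}\ge p$.

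A tried vertex with $U_v\le p$ is then accepted. Hence every vertex of $\mathbb V$ in an infinite cluster of $\{v\in\mathbb Z^d:U_v\le p\}$ is accepted. By the ergodic theorem, with probability tending to one these are at least half of $\mathbb V$, and then $|D_2|\ge2^{-d-1}n^d$. No finger enters the interior of a cube $Q_v+(q,\dots,q)$, so $|D_1|\ge2^{-d}n^d$.

(ii) Group the blocks into cubical tiles of $m^d$ blocks, where $m=\lfloor\mu r/(32\sqrt d\,\ell)\rfloor\ge1$. The proof of Lemma 4.3 provides at least $c|D_2|/r^d$ balls of radius $\mu r/8$ in $D_2$, with disjoint interiors. Each contains a tile together with the boxes of its blocks. So $|D_2|$ is at most $Cr^d$ times the number of tiles whose blocks are all pure of type 2. Tiles not contained in $\Lambda_n$ contribute $o(n^d)$.

Fix a tile in $\Lambda_n$, and let $H$ be the event that its blocks are all pure of type 2. Take one cell in each block, with cores $\boldsymbol\xi=(\xi_i)$ and frames $\boldsymbol\eta=(\eta_i)$. Apply Lemma 3.3 first given the mosaic and then to $P$. This gives
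$$\Pr(H,\boldsymbol\eta)\prod_ip_{\theta_2}(\xi_i|\eta_i)=\Pr(H,\boldsymbol\xi,\boldsymbol\eta)\le P(\boldsymbol\eta)\prod_ip_{\theta_1}(\xi_i|\eta_i).$$
By (3.2), each $\xi_i$ can be chosen so that $p_{\theta_1}/p_{\theta_2}\le1-c|\theta_1-\theta_2|$. Summing over $\boldsymbol\eta$ yields $\Pr(H)\le\exp\{-c|\theta_1-\theta_2|m^d\}$. Since $m\ge cr$ and $\Lambda_n$ contains at most $Cn^d/r^d$ tiles, (ii) follows. □

**Remark.** The hidden territory is a thickened forest with one tree for each seed. Thus $\chi(D_2)=O(n^{d-1})$, and (V1) fails. By (5.1), the conditional law of the image differs from the combined potential only by one local term, of oscillation at most $\log3$, at the tip of each unfinished finger. So the assumption on the seam in (V2) cannot be dropped either.

## 6. CONCLUDING REMARKS

The results concern what can be learned from one image, and we do not claim that (3.3) is practical as it stands. It needs one pass over the data and an optimization whose size does not depend on $n$. However, the window is large, and the constants in Theorem 4.1 deteriorate polynomially as the contrast decreases. We have not tried to optimize them, or the width $r_1$. The smallest image size that suffices at a given contrast is not determined here.

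The conditions (V1)–(V3) are sufficient, and Theorem 5.1 shows that width and volume alone are not. This is not a complete classification. A territory may have many components and equally many holes, so that its Euler characteristic vanishes. We do not know whether such a territory can be hidden.

Finally, (A2) excludes label fields that contain arbitrarily small regions, such as Potts fields. The first remark in Section 4 shows that some lower bound on the width is needed in general. It would be useful to know how far (A2) can be relaxed when thin parts are merely rare.

## REFERENCES

(1) Aue, A. and Lee, T. C. M. (2011). On image segmentation using information theoretic criteria. *Ann. Stat.* **39**, 2912-2935.

(2) Baldi, P. and Rinott, Y. (1989). On normal approximations of distributions in terms of dependency graphs. *Ann. Probab.* **17**, 1646-1650.

(3) Baryshnikov, Y. and Ghrist, R. (2009). Target enumeration via Euler characteristic integrals. *SIAM J. Appl. Math.* **70**, 825-844.

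(4) Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Stat. Soc. Ser. B* **36**, 192-236.

(5) Chazal, F., Cohen-Steiner, D. and Lieutier, A. (2009). A sampling theory for compact sets in Euclidean space. *Discrete Comput. Geom.* **41**, 461-479.

(6) Comets, F. and Gidas, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.* **2**, 142-170.

(7) Comets, F. and Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* **35**, 608-621.

(8) Csiszár, I. and Talata, Z. (2006). Consistent estimation of the basic neighborhood of Markov random fields. *Ann. Stat.* **34**, 123-145.

(9) Derin, H. and Elliott, H. (1987). Modeling and segmentation of noisy and textured images using Gibbs random fields. *IEEE Trans. PAMI* **9**, 39-55.

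(10) Geman, S. and Graffigne, C. (1986). Markov random field image models and their applications to computer vision. *Proceedings of the International Congress of Mathematicians*, AMS, Providence, RI.

(11) Grimmett, G. (1999). *Percolation*, 2nd ed. Springer, Berlin.

(12) Hao, N., Niu, Y. S. and Xiao, H. (2021). Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.

(13) Ji, C. and Seymour, L. (n.d.). On the selection of Markov random field texture models. Report, Dept. of Stat., Univ. of North Carolina at Chapel Hill.

(14) Ji, C. and Seymour, L. (1996). A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood. *Ann. Appl. Probab.* **6**, 423-443.

(15) Kervrann, C. and Heitz, F. (1995). A Markov random field model-based approach to unsupervised texture segmentation using local and global spatial statistics. *IEEE Trans. Image Process.* **4**, 856-862.

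(16) McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, Cambridge Univ. Press, 148-188.

(17) Niyogi, P., Smale, S. and Weinberger, S. (2008). Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* **39**, 419-441.

(18) Rocha Neto, J. F. S., Felzenszwalb, P. and Vazquez, M. (2021). Direct estimation of appearance models for segmentation. arXiv:2102.11121.

(19) Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Stat.* **34**, 1265-1269.

(20) Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Stat.* **47**, 2704-2733.

(21) Vidal, R., Soatto, S., Ma, Y. and Sastry, S. (2003). An algebraic geometric approach to the identification of a class of linear hybrid systems. *Proc. 42nd IEEE Conf. on Decision and Control*.

(22) Zheng, L. (2020). Some theory for texture segmentation. arXiv:2011.12220.
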